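# Almost Approximate Solutions and the Number of Nonlinear Lagrangian Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost $\epsilon$-solution of a constrained program can be obtained from one nonlinear Lagrangian problem with a large parameter, or from many with bounded parameters. We determine the trade-off for deterministic methods that see the program only through $\epsilon$-solutions of Lagrangians generated by increasing $\rho$-Lipschitz functions, $\rho\ge1$. The objective is nonnegative, and a feasible point of value at most $\Delta$ is given, where $\Delta>\epsilon$. With $k$ problems, the least $\rho$ is of order $(\Delta/\epsilon)^{1/k}$ for general programs, for which the exact threshold is found. It is of order $(\Delta/\epsilon)^{1/(2^k-1)}$ for convex programs, without any constraint qualification. For fixed $\rho>1$, convex programs require $\log_2\log(\Delta/\epsilon)+O(1)$ problems. The count is also found, up to an additive constant, for every bound on the duality gap of the relaxed programs.

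**Key words:** Nonlinear programming, Almost approximate solution, Nonlinear Lagrangian, Duality gap, Oracle complexity

## 1. Introduction

Penalty and Lagrangian methods replace a constrained program by unconstrained ones, which are solved only approximately. Their natural target is an almost $\epsilon$-solution in the sense of Loridan [11]. Such a point violates the constraints by at most $\epsilon$ and exceeds the optimal value by at most $\epsilon$.

Huang and Yang [7] gave two routes to this target. The first develops ideas from [5,15] and uses bisection to find an approximate root of $\theta\mapsto\inf_x\max\{f(x)-\theta+\epsilon,g(x)\}$. The second takes one $\epsilon$-solution of a nonlinear Lagrangian (see [13]) with parameters of order $1/\epsilon$. Thus one may solve many well-scaled problems or one badly scaled problem. We ask what lies between these routes, and whether other Lagrangians can improve on both.

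For convex programs, root finding underlies the level-set methods of [1,8,9] and the bilevel method of [16]. The bounds proved there on the number of subproblems are logarithmic in $1/\epsilon$. Exact penalty methods use weights that grow with the Lagrange multipliers, which need not exist. A recent adaptive scheme is given in [10], and transformations that reduce the exact penalty parameter are studied in [14]. Calls to a linear scalarization routine were counted in [4] for the approximation of convex Pareto curves. We know of no earlier lower bound on the number of nonlinear Lagrangian problems. Two devices used below are borrowed: bisection on a logarithmic scale [3,6] and resisting oracles [12].

We allow every Lagrangian generated by an increasing $\rho$-Lipschitz function, and each is solved to accuracy $\epsilon$. The objective is nonnegative and a feasible point of value at most $\Delta$ is known. For general programs we find the exact threshold of $\Delta/\epsilon$ for deterministic methods with $k$ problems. It grows like $\lceil\rho\rceil^k$ when $\rho>1$. For convex programs the threshold is $(\Theta(\rho))^{2^k-1}$ when $\rho>5$. For every fixed $\rho>1$, a doubly logarithmic number of problems is necessary and sufficient in the convex case, whereas ordinary Lagrangians need a logarithmic number. Between the two cases, the count is governed by the duality gap. A method can benefit fully, up to a factor of two, from a small unknown gap if $\rho>2$. If $1<\rho<2$, every method that is correct for all programs needs logarithmically many problems even on a convex one. All counts are worst-case numbers of subproblems, and not numbers of function evaluations.

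Section 2 sets up the model. Section 3 treats general programs and Section 4 treats convex programs. Section 5 deals with duality gaps and randomization, and Section 6 contains conclusions.

## 2. Preliminaries

We study the program

$$
\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m,
$$

in which $X\subseteq R^n$ is closed and $f,g_j:X\to R$ are lower semicontinuous. Our standing assumption is that $f\ge0$ on $X$ and that a feasible point $x^0$ with $f(x^0)\le\Delta$ is known. The program is *convex* if $X$, $f$ and all $g_j$ are convex. Write $t^+=\max\{t,0\}$ and, for $u\ge0$,

$$
g=\max_j g_j,\qquad X(u)=\{x\in X:g(x)\le u\},\qquad \beta(u)=\inf_{X(u)}f,\qquad M_P=\beta(0).
$$

DEFINITION 2.1 [11]. *A point $z\in X$ is an $\epsilon$-solution of $\inf_XL$ if $L(z)\le\inf_XL+\epsilon$. It is regular if also $L(z)\le L(x)+\epsilon\|x-z\|$ for all $x\in X$. A point $z\in X(\epsilon)$ is an almost $\epsilon$-solution of (P) if $f(z)\le M_P+\epsilon$. It is an almost regular $\epsilon$-solution if also $f(z)\le f(x)+\epsilon\|x-z\|$ for all $x\in X(0)$.*

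DEFINITION 2.2 *A solve of conditioning $\rho$ consists in choosing a function $p:R^{m+1}\to R$ that is increasing (nondecreasing in each variable) and satisfies*

$$|p(y)-p(y')|\le\rho\|y-y'\|_\infty ,$$

*and receiving an $\epsilon$-solution $z$ of*

$$\inf_{x\in X}\ p(f(x),g_1(x),\dots,g_m(x)),$$

*together with $f(z)$ and the $g_j(z)$. Any such $z$ is called an admissible answer.*

This infimum is finite in every solve that occurs below.

DEFINITION 2.3 *A method receives $\epsilon$, $\Delta$, and $x^0$ with its function values. It performs solves, each chosen in the light of the earlier answers, and outputs a point of $R^n$. It has no other access to (P). It is correct on a class of programs if its output is an almost $\epsilon$-solution for every program of the class and all admissible answers. We say that $k$ solves suffice for the class if some correct method never uses more than $k$.*

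Except in Proposition 5.3, methods are deterministic and all solves have conditioning $\rho$.

REMARK 2.1 *The parameters $d_j$ and $\theta$ of [7] are absorbed into $p$. If $f$ and the $g_j$ are $K$-Lipschitz, then the Lagrangian is $\rho K$-Lipschitz, so $\rho$ controls the cost of a solve. Equivalently, one may require $p$ to be 1-Lipschitz and solve to accuracy $\epsilon/\rho$.*

The ordinary dual value of the program relaxed by $u\ge0$ is

$$
\beta_D(u)=\sup_{\lambda\in R^m_+}\ \inf_{x\in X}\Big[f(x)+\sum_j\lambda_j(g_j(x)-u)\Big].
$$

The function $\beta_D$ is convex, and $0\le\beta_D\le\beta$.

DEFINITION 2.4 *The gap of (P) is $\gamma(P)=\sup_{0<u\le\epsilon}[\beta(u)-\beta_D(u)]$.*

We always have $\gamma(P)\le f(x^0)\le\Delta$. A convex program has gap zero, since $x^0$ is a Slater point of each relaxed program with $u>0$.

We can divide $f$ and the $g_j$ by $\epsilon$ and replace $p(y)$ by $p(\epsilon y)/\epsilon$. So **from now on $\epsilon=1$**. For general $\epsilon$, read $\Delta/\epsilon$ and $\gamma/\epsilon$ in place of $\Delta$ and $\gamma$. An almost 1-solution is called an *almost solution*.

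All lower bounds use planar programs. A compact set $X\subseteq[0,\Delta]\times R$ containing $x^0=(\Delta,0)$ defines the program with $m=1$, $f(v,u)=v$ and $g(v,u)=u$. Its Lagrangian is $p$ itself. An answer admissible for $X$ is admissible for every subset of $X$ that contains it. To refute a method, it is enough to give answers that are admissible for two programs with no common almost solution.

## 3. General Programs and Staircase Lagrangians

In this section we replace the term $f-\theta$ of the root function by a staircase function of $f-\theta$. We then show that no method has a larger threshold.

PROPOSITION 3.1 *Let $0\le s<1$ and $w,W>0$. Let $h:R\to R$ be strictly increasing and $\rho$-Lipschitz, with*

$$h(0)=0,\qquad h(t+w)=h(t)+1\quad\forall t\in R,\qquad h(W)\le\rho(1-s).$$

*Given $x\in X(1)$ with $f(x)\le\beta(s)+W$, one solve yields $x'\in X(1)$ with $f(x')\le\beta(s)+w$.*

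*Proof.* Put $\theta=f(x)-W\le\beta(s)$, and let $z$ be the answer for

$$L=\max\{h(f-\theta),\ \rho(g-s)\}.$$

On $X(s)$ we have $L=h(f-\theta)$. Hence

$$L(z)\le h(\beta(s)-\theta)+1=h(\beta(s)-\theta+w).\tag{3.1}$$

If $g(z)\le1$, take $x'=z$, since (3.1) gives $f(z)\le\beta(s)+w$. Otherwise $h(W)\le\rho(1-s)<L(z)$. Then (3.1) gives $f(x)=\theta+W<\beta(s)+w$, and we take $x'=x$. □

For $\rho>1$ we set

$$q=\lceil\rho\rceil,\qquad W_k=1+\frac{1-1/\rho}{1-1/q}\,(q^k-1).$$

Note that

$$(1-1/\rho)\,q^k\le W_k\le q^k.\tag{3.2}$$

PROPOSITION 3.2 *Let $\rho>1$ and $k\ge0$. For the class of all programs,*

(i) *$k$ solves suffice if $\Delta<W_k$;*

(ii) *$k$ solves do not suffice if $\Delta>W_k$.*

*Proof.* Let $a=(q-\rho)/\rho$. Then $0\le a<1/\rho$, $W_0=1$ and $W_i=qW_{i-1}-a$.

(i) Choose $a'\in(a,1/\rho)$ so close to $a$ that the numbers $V_0=1$, $V_i=qV_{i-1}-a'$ satisfy $V_k\ge\Delta$. All $V_i$ are at least 1, and $f(x^0)\le M_P+V_k$. It is enough to apply Proposition 3.1 with $s=0$, $W=V_i$ and $w=V_{i-1}$ for $i=k,\dots,1$.

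To construct $h$, let $h_0(t)=(1-\rho(w-t))^+$ on $[0,w]$, and extend it by $h_0(t+w)=h_0(t)+1$. This function is nondecreasing and $\rho$-Lipschitz. Moreover $h_0(0)=0$ and

$$h_0(W)=h_0(qw-a')=q-\rho a'<\rho .$$

For small $\delta>0$, the function $h(t)=(1-\delta)h_0(t)+\delta t/w$ has all the required properties.

(ii) For $0\le b\le\Delta$ let

$$Y_b=([b,\Delta]\times\{0\})\cup(\{0\}\times[1,2]).$$

We maintain an interval $[b_1,b_2]$, initially $[0,\Delta]$, such that all answers given so far are admissible for every $Y_b$ with $b\in[b_1,b_2]$. The point $(0,1)$ is never given as an answer.

Suppose that $b_2-b_1>1$ and that the method chooses $p$. Put

$$w=(b_2-b_1+a)/q,\qquad A(b)=p(b,0).$$

Then $a<w\le b_2-b_1$. The minimum of $p$ on $Y_b$ is $\min\{A(b),p(0,1)\}$.

If $A(b_2-w)>p(0,1)-1$, we answer $(0,1+\delta)$ with a small $\delta>0$. This is admissible for all $b\in[b_2-w,b_2]$, and we keep that interval.

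Otherwise, since $b_1+(q-1)w=b_2-w+a$, the Lipschitz condition gives

$$A(b_1+(q-1)w)\le p(0,1)-1+\rho a=p(0,1)-\rho+(q-1).$$

The right side is less than $p(0,1)$. It is also at most $A(b_1)+q-1$, because $p(0,1)\le p(0,0)+\rho\le A(b_1)+\rho$. Hence $A$ increases by at most 1 on one of the intervals

$$[b_1+(i-1)w,\ b_1+iw],\qquad 1\le i\le q-1.$$

We keep that interval and answer $(b_1+iw,0)$, which is admissible for all $b$ in it.

In both cases the new interval has length $w$. Since $\Delta>W_k$, the length after $i\le k$ solves exceeds $W_{k-i}\ge1$. When the method stops, remove from $Y_{b_1}$ and $Y_{b_2}$ the points $(0,u)$ with $1\le u<1+\delta$, where $\delta>0$ is so small that no answer is removed. All answers remain admissible. The almost solutions of the two resulting programs lie in $[b_1,b_1+1]\times\{0\}$ and $[b_2,b_2+1]\times\{0\}$, which are disjoint. □

REMARK 3.1 *1. For fixed $\rho>1$, the least number of solves is $\log_q\Delta+O(1)$. So the rate of bisection, one binary digit per solve, is optimal exactly when $1<\rho\le2$. For $\rho\le1$ and $\Delta>1$ no number of solves suffices, since $W_k\to1$ as $\rho\downarrow1$.*

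*2. Let $\Delta>1$ and $k\ge1$. For $k$ solves, $\rho=\lfloor\Delta^{1/k}\rfloor+1$ is sufficient and $\rho>\Delta^{1/k}-1$ is necessary. The case $k=1$ shows that no Lipschitz Lagrangian improves on the order $1/\epsilon$ in [7, Proposition 4.3].*

*3. The proof of (i) uses only $x^0\in X(1)$ and $f(x^0)\le M_P+\Delta$. We call this procedure the staircase method.*

*4. If $\rho\ge2$ and the solver returns regular solutions, one more solve turns an almost solution $x$ into an almost regular one. Put $\theta=f(x)-1\le M_P$, and let $z$ be the answer for $L=\max\{f-\theta,2g\}$. We have $L=f-\theta$ on $X(0)$, so $z$ is almost regular if $g(z)\le1$. Otherwise $2<L(z)\le M_P-\theta+1$. Then $f(x)<M_P$, and $x$ itself is almost regular.*

## 4. Convex Programs and Shifted Penalty Functions

In this section we search over the weight of the objective instead of its level. The next proposition shows that an answer which is too infeasible forces $\beta$ to be steep. A steep $\beta$ then pays for the accuracy lost by giving the objective a smaller weight.

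PROPOSITION 4.1 *Let (P) be any program, and let $0\le t<s\le1/2$, $D>1/(1-s)$ and $w>0$. Let $z$ be an answer for the Lagrangian*

$$f/w+D(g-s)^+,\tag{4.1}$$

*whose conditioning is $D+1/w$. Then $f(z)\le\beta(s)+w$. If $g(z)>1$, then*

$$\beta(t)-\beta(s)\ge(s-t)\Big(D-\frac1{1-s}\Big)w-2\gamma(P).\tag{4.2}$$

*Proof.* Comparison with the points of $X(s)$ gives

$$f(z)+wD(g(z)-s)^+\le\beta(s)+w,$$

which proves the first claim. Let $u=g(z)>1$. Since $\beta_D(u)\le f(z)$ and $\beta_D(s)\ge\beta(s)-\gamma(P)$, we get

$$\beta_D(s)-\beta_D(u)\ge wD(u-s)-w-\gamma(P).$$

By the convexity of $\beta_D$ and the inequalities $s-t\le1-s<u-s$,

$$\beta_D(t)-\beta_D(s)\ge\frac{s-t}{u-s}\,[\beta_D(s)-\beta_D(u)]\ge(s-t)\Big(D-\frac1{1-s}\Big)w-\gamma(P).$$

Now (4.2) follows from $\beta(t)\ge\beta_D(t)$ and $\beta(s)\le\beta_D(s)+\gamma(P)$. □

Let weights $w_0<\dots<w_J$ with $w_J\ge\Delta$ be given. An index $j$ for which (4.1) has been solved with $w=w_j$ is called *good* if its answer $z_j$ lies in $X(1)$, and *bad* otherwise. We declare $J$ good without a solve, with $z_J=x^0$. Every good index then satisfies

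$$z_j\in X(1),\qquad f(z_j)\le\beta(s)+w_j.\tag{4.3}$$

Starting from a bad index and a larger good index, bisection finds a good $j$ such that $j-1$ is bad. This needs no monotonicity of the answers.

PROPOSITION 4.2 *Let $k\ge0$. For the class of convex programs,*

(i) *$k$ solves suffice if $\rho>5$ and $\Delta\le\big(\frac{\rho-3}{2}\big)^{2^k-1}$;*

(ii) *$k$ solves do not suffice if $\rho\ge1$ and $\Delta\ge8\,(64\rho)^{2^k-1}$.*

*Proof.* (i) Take $t=0$, $s=1/2$, $D=\rho-1$, $r=(\rho-3)/2$, $w_j=r^j$ and $J=2^k-1$. Declare the index $-1$ bad. With $k$ solves, bisection finds a good $j$ such that $j-1$ is bad. If $j=0$, then $f(z_0)\le M_P+1$ by (4.3). If $j\ge1$, then (4.2) gives

$$M_P-\beta(1/2)\ge rw_{j-1}=w_j,$$

and so $f(z_j)\le M_P$.

(ii) For a convex, nonincreasing, piecewise affine function $\psi:[0,\Delta/2]\to[0,\Delta]$, let

$$X[\psi]=\{(v,u):0\le u\le\Delta/2,\ \psi(u)\le v\le\Delta\}.$$

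This polygon defines a convex program with optimal value $\psi(0)$. A *window* is a triple $(\psi,U,\mu)$ such that $\psi$ is affine on $[0,U]$ with slope $-\mu\le-1$. Its upper function is

$$\bar\psi(u)=\psi(u)+\mu(U-u)^+ .$$

We maintain a window with $\bar\psi\le\Delta$ such that each answer $z$ given so far, for its function $p$, satisfies

$$z\in X[\bar\psi],\qquad p(z)\le\min_{X[\psi]}p+1.\tag{4.4}$$

These conditions persist when $\psi$ is raised and $\bar\psi$ is lowered. The first window has $\psi(u)=\Delta/2-u$, $U=\Delta/2$ and $\mu=1$.

We claim that if $T=\sqrt{U/(16\rho)}\ge1$, then every $p$ can be answered so that a window of width $T$ remains. Note that $T\le U/16$. We shall use the following fact: a convex function that vanishes for $u\ge U$ and is at most $cU$ at $0$ is everywhere at most $c(U-u)^+$. Put

$$\lambda=\frac{\mu U}{4T},\qquad \psi'(u)=\psi(u)+\lambda(2T-u)^+ .$$

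Let $x=(v_1,u_1)$ and $x'=(v_2,u_2)$ minimize $p$ on $X[\psi]$ and on $X[\psi']$, respectively.

*Case 1: $u_1\ge T$.* We answer $x$ and pass to the window $(\psi,T,\mu)$. Its upper function equals $\psi$ at $u_1$, so (4.4) holds.

*Case 2: $u_2\ge T$.* We answer $x'$ and pass to $(\psi',T,\mu+\lambda)$. The new answer satisfies (4.4) for the same reason. The new upper function exceeds $\psi$ by

$$\lambda(2T-u)^++(\mu+\lambda)(T-u)^+ .$$

At $u=0$ this equals $3\mu U/4+\mu T\le\mu U$. So the upper function has not been raised.

*Case 3: $u_1,u_2<T$.* The point $(\psi(2T),2T)$ belongs to $X[\psi']$, and $\psi(2T)\le\psi(u_1)\le v_1$. Hence

$$p(x')\le p(v_1,2T)\le p(x)+2\rho T.\tag{4.5}$$

For $0\le\tau\le1/4$ let

$$\psi_\tau(u)=\psi(u)+\tau\mu(U-u)^+,\qquad e(\tau)=\min_{X[\psi_\tau]}p .$$

Since $v_2\ge\psi(u_2)+\lambda T=\psi(u_2)+\mu U/4$, we have $x'\in X[\psi_{1/4}]$. So (4.5) gives $e(1/4)-e(0)\le2\rho T$.

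Divide $[0,1/4]$ into $\ell=\lceil2\rho T\rceil\le3\rho T$ equal parts. On one part $[\tau,\tau']$ we have $e(\tau')\le e(\tau)+1$. We answer with a minimizer of $p$ on $X[\psi_{\tau'}]$ and pass to $(\psi_\tau,T,(1+\tau)\mu)$. Because

$$(1+\tau)T\le\frac{5T}{4}\le\frac{U}{4\ell}=(\tau'-\tau)U,$$

the new upper function is at most $\psi_{\tau'}\le\bar\psi$. Thus (4.4) holds, and the claim is proved.

The successive widths satisfy $16\rho U_i=(16\rho U_{i-1})^{1/2}$. By the assumption on $\Delta$,

$$16\rho U_i=(8\rho\Delta)^{2^{-i}}\ge64\rho,\qquad 0\le i\le k.$$

So the claim applies to all $k$ solves, and the last window has $U\ge4$. By (4.4), the answers are admissible for both $X[\psi]$ and $X[\bar\psi]$. An almost solution of the first program has $v\le\psi(0)+1$. One of the second has

$$v\ge\bar\psi(1)=\psi(0)+\mu(U-2)\ge\psi(0)+2.$$

No point solves both. □

REMARK 4.1 *1. Let $\Delta>1$ and $k\ge1$. The infimum of the $\rho\ge1$ for which $k$ solves suffice for convex programs lies between $\frac1{512}\Delta^{1/(2^k-1)}$ and $5\Delta^{1/(2^k-1)}$. In the original scale, one, two and three solves need conditioning of order $\epsilon^{-1}$, $\epsilon^{-1/3}$ and $\epsilon^{-1/7}$. All subproblems in (i) are convex, whereas (ii) allows nonconvex ones.*

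*2. Suppose that the convex program has a Lagrange multiplier vector with sum $\Lambda$. Then $f(z)\ge M_P-\Lambda g(z)$ on $X$. In the method of (i), a bad index $j\ge0$ therefore satisfies $w_j(D(u-1/2)-1)\le\Lambda u$ for some $u>1$, and so $r^{j+1}\le\Lambda$. One may try $j=0,1,2,4,\dots$ until a good index appears and then bisect. This takes $2\log_2(1+\log_r(1+\Lambda))+O(1)$ solves, whatever $\epsilon$ is, and needs no knowledge of $\Lambda$ or $\Delta$.*

The doubly logarithmic count depends on the nonlinearity of $p$. This follows from a variant of the classical one-dimensional resisting oracle [12].

PROPOSITION 4.3 *Suppose that only increasing linear functions $p$ may be chosen. If $\Delta>4\cdot9^k$, then $k$ solves do not suffice for convex programs, even if every answer is an exact minimizer.*

*Proof.* Define $X[\psi]$ as before, but with $-\Delta\le u\le\Delta$. We maintain a convex function $\psi$ with slopes in $[-1,0]$. It has slope $-\sigma-d/2$ on $[-U,0]$ and slope $-\sigma+d/2$ on $[0,U]$. Let $\bar\psi$ be obtained by replacing $\psi$ on $[-U,U]$ by its chord. Each answer will lie in $X[\bar\psi]$ and minimize its function $p$ on $X[\psi]$. Initially $\psi(u)=(-u)^+$, $U=\Delta$ and $d=1$.

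Let $p(v,u)=\lambda_0v+\lambda_1u$, and suppose that $\lambda_1\ge\lambda_0\sigma$. On $[-U/3,U]$, replace $\psi$ by the broken line with the same end values, with slope $-\sigma$ on $[-U/3,0]$ and slope $-\sigma+d/3$ on $[0,U]$. Take $U/3$ and $d/3$ as the new parameters. This preserves convexity, raises $\psi$ and lowers $\bar\psi$. The function $\lambda_0\psi(u)+\lambda_1u$ is now nondecreasing for $u\ge-U/3$. So we can answer with a minimizer that has $u\le-U/3$. The case $\lambda_1<\lambda_0\sigma$ is the mirror image.

After at most $k$ solves,

$$\bar\psi(0)-\psi(0)=dU/2\ge\Delta/(2\cdot9^k)>2.$$

Hence $\bar\psi(1)>\psi(0)+1$, and $X[\psi]$ and $X[\bar\psi]$ have no common almost solution. □

## 5. Duality Gaps and the Number of Solves

Nonconvex programs can have a gap much smaller than $\Delta$, as happens for separable programs with few constraints [2]. We now join the two preceding sections and cover every $\rho>1$. Let $N(\Delta,\gamma,\rho)$ be the least number of solves that suffices for the programs with $\gamma(P)\le\gamma$.

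PROPOSITION 5.1 *Let $\rho\ge\rho_0>1$, $\Delta\ge1$ and $0\le\gamma\le\Delta$. Then*

$$N(\Delta,\gamma,\rho)=\max\big\{\log_q(1+\gamma),\ \log_2(1+\log_q\Delta)\big\}+O(1),$$

*where the error is bounded in terms of $\rho_0$ alone. With $\gamma=0$, the same formula holds for the class of convex programs.*

*Proof.* Write $N=N(\Delta,\gamma,\rho)$. The programs of Proposition 3.2(ii), built with $\gamma$ in place of $\Delta$, have gap at most $\gamma$. So (3.2) gives $\gamma\le q^N$. Proposition 4.2(ii) gives $\Delta<(64q)^{2^N}\le q^{7\cdot2^N}$. These two inequalities prove the lower bound.

For the upper bound, let $t=0$. Fix $s\in(0,1/2]$ and $\alpha\in(0,1)$, depending only on $\rho_0$, with $\alpha\rho_0(1-s)>1$. Put

$$D=\alpha\rho,\qquad \kappa=(s-t)\Big(\alpha\rho_0-\frac1{1-s}\Big),\qquad w_*=\max\Big\{\frac2\kappa,\ \frac1{1-\alpha}\Big\}.$$

We use the weights $w_j=q^jw_0$, where $w_0=\max\{w_*,4\gamma/\kappa\}$, and we take $J=\max\{1,\lceil\log_q\Delta\rceil\}$. The Lagrangians (4.1) then have conditioning at most $\rho$. Solve first for $j=0$.

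If $0$ is good, then $f(z_0)\le M_P+w_0$. By (3.2), the staircase method started at $z_0$ finishes in $\log_q(1+\gamma)+O(1)$ solves.

If $0$ is bad, then $\lceil\log_2J\rceil$ further solves give a good $j\ge1$ such that $j-1$ is bad. Starting from (4.3), apply Proposition 3.1 repeatedly at level $s$, with

$$w=\max\Big\{\frac W{\rho(1-s)},\ \frac{\kappa w_{j-1}}2\Big\}\ge1$$

and with $h$ linear of slope $1/w$. The excess must be reduced by the factor $2q/\kappa$. This takes $O(1)$ solves, because $\log(2q/\kappa)/\log(\rho(1-s))$ is bounded above for $\rho\ge\rho_0$. We obtain $x\in X(1)$ with

$$f(x)\le\beta(s)+\kappa w_{j-1}/2.$$

Since $j-1$ is bad, (4.2) gives $\beta(t)-\beta(s)\ge\kappa w_{j-1}-2\gamma(P)$. Therefore

$$\kappa w_{j-1}\ge4\gamma(P)\quad\Longrightarrow\quad f(x)\le\beta(t).\tag{5.1}$$

The hypothesis of (5.1) holds by the choice of $w_0$. So $x$ is an almost solution. □

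This method relies on the bound $\gamma$. Without such a bound, a method must certify its output from the answers alone. Whether this can be done quickly depends on $\rho$.

PROPOSITION 5.2 *Let $\Delta\ge1$.*

(i) *If $\rho\ge\rho_0>2$, there is a method that is correct on all programs and, without knowing $\gamma(P)$, uses at most*

$$\log_q(1+\gamma(P))+\log_2(1+\log_q\Delta)+O(1)$$

*solves. The constant depends only on $\rho_0$.*

(ii) *If $1<\rho<2$, there is a convex program on which every method that is correct on all programs can be forced to use at least $c\log\Delta-C$ solves. Here $c>0$ and $C$ depend only on $\rho$.*

*Proof.* (i) Run the preceding method with $t=1/\rho_0$, $s=1/2$ and $w_0=w_*$. If $0$ is good, nothing changes. If $0$ is bad, we obtain $j$ and $x$ as before. Put $\theta=f(x)-1$, and let $z$ be the answer for

$$L=\rho\max\{f-\theta,g\}.$$

If $L(z)>1$, then $\inf_XL>0$. Every feasible point then has $f>\theta$, so $x$ is an almost solution and we stop.

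If $L(z)\le1$, then $g(z)\le t$ and $f(z)\le\theta+1/\rho<f(x)$. Thus $\beta(t)<f(x)$, and (5.1) gives $w_j<4q\gamma(P)/\kappa$. By (4.3), the staircase method started at $z_j$ with the known bound $w_j$ finishes in $\log_q(1+\gamma(P))+O(1)$ solves.

(ii) Choose $\delta>0$ such that $\sigma=\rho(1/2+\delta)<1$, and let $\ell=\lceil1/(1-\sigma)\rceil$. The convex program is given by the triangle $Z$ with vertices $(\Delta,0)$, $(\Delta,1+\delta)$ and $y=(0,1+\delta)$. Let

$$I=\frac{\Delta}{1+\delta}\,\Big[\frac12,\ \frac12+\delta\Big].$$

For $b\in I$ we have $(b,1/2+\delta)\in Z$, and every $(v,u)\in Z$ with $u<1/2$ has $v>b$. Every $(v,u)\in Z$ with $u\ge1/2$ satisfies $p(y)\le p(v,u)+\sigma$. With $A(b)=p(b,0)$, it follows that

$$\min_{Z\cup\{(b,0)\}}p\ \ge\ \min\{A(b),\ p(y)-\sigma\},\qquad b\in I.\tag{5.2}$$

We maintain an interval $[b_1,b_2]$, initially $I$. Every answer will lie in $Z$, have $u>1$ or $v\ge b_2$, and be admissible for $Z\cup\{(b,0)\}$ whenever $b\in[b_1,b_2]$. Given $p$, divide the interval into equal parts by points $\xi_0<\dots<\xi_{\ell+1}$.

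If $A(\xi_\ell)\ge p(y)-1$, we answer $y$ and keep the last part. This answer is admissible by (5.2). Otherwise

$$A(\xi_\ell)-A(\xi_0)<p(y)-1-p(0,0)\le\rho(1+\delta)-1<1.$$

So $A(\xi_i)-A(\xi_{i-1})\le1-\sigma$ for some $i\le\ell$. We answer $(\xi_i,1/2+\delta)$ and keep $[\xi_{i-1},\xi_i]$. The value of this answer is at most

$$A(\xi_i)+\sigma\le\min\{A(\xi_{i-1})+1,\ p(y)\},$$

so it is admissible by (5.2).

Let $S$ consist of $x^0$ and the answers given. They are admissible for $Z$, for $S$ and for $S\cup\{(b_1,0)\}$. While $b_2-b_1>1$, the only almost solution of the last program is $(b_1,0)$, which is not in $S$. A method that is correct on all programs therefore cannot yet stop. Thus it makes at least $\log_{\ell+1}(\delta\Delta/(1+\delta))$ solves on $Z$. □

Finally, the logarithmic and doubly logarithmic orders survive randomization and the use of additional coarse solves.

PROPOSITION 5.3 *Let $\tau>1$, $B=3\tau/(\tau-1)$ and $\Delta\ge1$. Allow a method to use random bits and to choose the conditioning $\rho_i>0$ of each solve adaptively, subject to $\prod_i\lceil\tau\rho_i\rceil\le Q$ in every run. Suppose that it succeeds with probability at least $1/2$ for every program of a class and every rule giving admissible answers. Then $Q\ge\Delta/4$ for the class of all programs, and $Q\ge\frac12\log_B\Delta$ for the class of convex programs.*

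*Proof.* In the two cases we use the nested families

$$X_j=([2j,\Delta]\times\{0\})\cup\{(0,\tau)\},\qquad 0\le j\le\Delta/2,$$

$$X_j=\{(v,u):0\le u\le\tau,\ B^j(1-u/\tau)\le v\le\Delta\},\qquad 0\le j\le\log_B\Delta .$$

Their almost solutions have $v\in[2j,2j+1]$ and $v\in[3B^{j-1},B^j+1]$, respectively. So no point solves two members of the same family.

For a solve of conditioning $\rho_i$, all the numbers $\min_{X_j}p$ lie in $[p(0,0),\,p(0,0)+\tau\rho_i]$. Divide this interval into $\lceil\tau\rho_i\rceil$ parts of length at most 1, and group the sets accordingly. For every set in a group, answer with one fixed minimizer of $p$ on the smallest set of that group. This rule is admissible and has at most $\lceil\tau\rho_i\rceil$ possible answers.

For fixed random bits, the method is a decision tree. Give each leaf the weight $\prod_i\lceil\tau\rho_i\rceil^{-1}\ge1/Q$, the product being taken along its path. These weights sum to at most 1, so there are at most $Q$ leaves. The method thus solves at most $Q$ members of the family. Averaging over the random bits shows that $Q$ is at least half the size of the family. □

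REMARK 5.1 *Solves of conditioning at most $1/\tau$ do not contribute to the product. If $\rho>1$ is not an integer, then $\lceil\tau\rho\rceil=q$ for $\tau$ near 1. In that case randomization saves only $O(1)$ solves on general programs.*

## 6. Conclusions

We have determined how the number of nonlinear Lagrangian problems needed for an almost $\epsilon$-solution depends on their conditioning. For general programs, the single penalty problem and the bisection of [7] are the two ends of one optimal trade-off, whose threshold is reached by staircase Lagrangians. For convex programs, a search over the weight of the objective reduces the count from logarithmic to doubly logarithmic, and this is optimal up to an additive constant.

Two questions are left open. One is the case $\rho=2$ of Proposition 5.2. The other is whether randomization lowers the leading constant for convex programs when $\rho\ge2$.
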